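# THE p-RADIUS OF LARGE RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $p$-radius of a fixed number $m\ge2$ of independent random $d\times d$ matrices as $d\to\infty$, for every $p\in[1,\infty]$, in two basic models. If the entries are real, independent, identically distributed, centered, and of variance one, then the $p$-radius is $(1+o(1))\sqrt d$ in probability, uniformly in $p$. No higher moment is assumed. In particular, the limit theorem for the spectral radius of one such matrix extends to the joint spectral radius. If the matrices are nonnegative and sparse, with bounded independent weights and a constant expected number $c>1/m$ of nonzero entries per row, then the $p$-radius is asymptotically the larger of two efficiently computable lower bounds. We give a formula for it, which exhibits phase transitions in $p$.

**Key words.** joint spectral radius, $p$-radius, random matrices, sparse matrices, noncommutative resolvent

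**AMS subject classifications.** 15A60, 60B20, 05C80, 93D09

## 1. Introduction.

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a set of real $d\times d$ matrices. For a word $w=w_1\dots w_n$ in the letters $1,\dots,m$, write $|w|=n$ and $A_w=A_{w_1}\cdots A_{w_n}$. The *$p$-radius* of $\mathcal M$ is

$$
\rho_p=\lim_{n\to\infty}\Big[m^{-n}\sum_{|w|=n}\|A_w\|^p\Big]^{1/(pn)}\quad(1\le p<\infty),\qquad
\rho_\infty=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n}.
$$

The number $\rho_\infty$ is the joint spectral radius of Rota and Strang [22]. It decides the stability of a linear system under arbitrary switching. Finite values of $p$ govern moment stability under random switching and the $L_p$-regularity of refinable functions [13].

These quantities are hard to compute. A closed formula, using Kronecker powers, is available for even $p$, and for integer $p$ if the matrices are nonnegative. Approximating $\rho_\infty$ is NP-hard [26]. Jungers and Protasov [14] proved the same for $\rho_p$ when $p$ is part of the input, and gave convergent conic bounds for nonnegative matrices. Morris obtained convergent bounds for arbitrary matrices [18] and a method for dominated matrices that is very accurate in low dimension [19].

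Worst-case results do not tell us what the $p$-radius of a typical large instance is. This question is suggested by the experiments in [14, section 5.5]. There, on random nonnegative matrices, the Euclidean norm gave good estimates unless the matrices were sparse. We answer the question for two models.

In the first model the entries are independent and identically distributed (i.i.d.), with mean zero and variance one. We prove (Theorem 3.7) that

$$
\sup_{1\le p\le\infty}\big|d^{-1/2}\rho_p-1\big|\to0\quad\text{in probability.}\tag{1.1}
$$

For a single matrix, the upper bound on the spectral radius was proved by Geman [10] and by Bai and Yin [1], the latter under a fourth moment assumption. The assumption was weakened to $2+\varepsilon$ moments for symmetric entries in [3]. Bordenave, Chafaï, and García-Zelada [4] finally reduced it to finite variance, by studying the characteristic polynomial. The matching lower bound comes from the circular law [25]. See [12] for recent work on large deviations.

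For several matrices with light tails, the upper bound in (1.1) follows quickly from strong asymptotic freeness [5, 11, 23], which controls the norms of short products. With only two moments that route is closed, since $d^{-1/2}\|A_1\|$ may tend to infinity. The joint spectral radius also has no characteristic polynomial to which the method of [4] could be applied. Finally, for $p<\infty$ the circular law for $A_1$ gives only the lower bound $m^{-1/p}\sqrt d$.

The second model is the sparse nonnegative one. Each entry is zero with probability $1-c/d$, where $mc>1$, and otherwise is a copy of a bounded positive variable $\xi$. Let $A^{\circ p}$ denote the entrywise power and $\rho(\cdot)$ the usual spectral radius. We prove (Theorem 4.5) that for every real $p\ge1$

$$
\rho_p=\max\Big\{\rho\Big(\frac1m\sum_kA_k\Big),\ \rho\Big(\frac1m\sum_kA_k^{\circ p}\Big)^{1/p}\Big\}+o(1)\tag{1.2}
$$

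in probability. For $p=\infty$ the second term is replaced by the largest geometric mean of a cycle. Thus two Perron eigenvalues of $d\times d$ matrices give the $p$-radius of a typical sparse instance, whether or not $p$ is an integer.

We also evaluate both terms in (1.2). The constants that appear are known from branching random walks and directed polymers [2, 8], and from the physics of sparse matrix products [6]. Coste [7] studied the spectrum of one sparse binary matrix, and Mathieu and Wilson [16] studied extremal cycle means in random networks. To our knowledge, (1.1) under finite variance and (1.2) are both new.

Both proofs use one idea. All products are collected in a resolvent whose entries are power series in noncommuting variables. The random entries are then inserted one at a time, each causing a rank-one update, while the average size of the resolvent entries is kept under control. Potential functions under rank-one updates are a known tool for Hermitian matrices [24]. Here the updates take place over a Banach algebra, so that products of all lengths are treated at once.

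Throughout, $m\ge2$ and the distributions are fixed, and "w.h.p." means with probability tending to one as $d\to\infty$.

## 2. The resolvent of a set of matrices.

In this section we introduce the algebra used in both models. It is convenient to put $\hat\rho_p=m^{1/p}\rho_p$. Then $\rho_p$ is nondecreasing in $p$, while $\hat\rho_p$ is nonincreasing and $\rho_\infty\le\hat\rho_p$.

Let $x_1,\dots,x_m$ be noncommuting variables and let $x_w=x_{w_1}\cdots x_{w_n}$. For $1\le q<\infty$ and $r>0$, let $\mathfrak A(q,r)$ be the space of real series $f=\sum_wf_wx_w$ with finite norm

$$
\|f\|=\Big[\sum_w\big(\omega_{|w|}\,r^{-|w|}\,|f_w|\big)^q\Big]^{1/q},\qquad\omega_n=7(1+n)^2 .
$$

We write $f\ge0$ if all coefficients of $f$ are nonnegative.

LEMMA 2.1. *In $\mathfrak A(q,r)$ one has $\|fg\|\le\|f\|\|g\|$. Moreover, for finite families with $f_i\ge0$ and $h_j\ge0$,*

$$
\Big\|\sum_{i,j}f_i\,g_{ij}\,h_j\Big\|\le\max_{i,j}\|g_{ij}\|\,\Big\|\sum_if_i\Big\|\,\Big\|\sum_jh_j\Big\|.\tag{2.1}
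$$

*Proof.* Since $\omega_{a+b}\le2(\omega_a+\omega_b)$, we have
$$\sum_{a+b=n}\frac{\omega_n}{\omega_a\omega_b}\le4\sum_{a\ge0}\frac1{\omega_a}<1.$$
Give functions $F(u,v)$ of two words the $\ell_q$ norm with product weights. By the last inequality, the weighted coefficient of $x_w$ in $\sum F(u,v)x_ux_v$ is at most the largest weighted value of $|F(u,v)|$ with $uv=w$. So the map $F\mapsto\sum F(u,v)x_ux_v$ has norm at most one. This proves the first claim.

By iteration, the same holds for functions of three words. Apply this to $F(u,y,v)=\sum_{i,j}(f_i)_u(g_{ij})_y(h_j)_v$. The triangle inequality in the variable $y$ gives (2.1). □

For a matrix $Y$ over $\mathfrak A(q,r)$ we put $|Y|=(\sum_{u,v}\|Y_{uv}\|^2)^{1/2}$. Then $|YZ|\le|Y||Z|$. The *resolvent* of $\mathcal M$ is the matrix of formal series

$$
R=\sum_wA_wx_w=\Big(I-\sum_kA_kx_k\Big)^{-1}.
$$

LEMMA 2.2. *If all entries of $R$ belong to $\mathfrak A(q,r)$, then $\hat\rho_q\le r$. If a number $a$ is added to the entry $(i,j)$ of $A_k$, the new resolvent is*

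$$
R'_{uv}=R_{uv}+a\,R_{ui}x_k\,(1-aR_{ji}x_k)^{-1}R_{jv}.\tag{2.2}
$$

*Proof.* The hypothesis of the first claim gives $\sum_{|w|=n}\|A_w\|^q\le Cr^{qn}$ for all $n$. For the second, expand $R'=\sum_{n\ge0}R\,(a\,e_ie_j^Tx_kR)^n$. □

## 3. Centered matrices with finite variance.

In this section $\xi$ is a real random variable with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. All entries of $A_1,\dots,A_m$ are independent copies of $\xi/\sqrt d$.

### 3.1. Inserting the entries.

We first split $\xi$ into a bounded part and a small remainder. Given $\varepsilon>0$, put $\delta=\varepsilon/\sqrt2$. Choose an interval $J$ of length $\delta$ with $\mathbb P(\xi\in J)>0$, and a point $x_0\in J$. Take $T$ so large that $J\subset[-T,T]$ and
$$\mathbb E\big[(\xi-x_0)^2;\,|\xi|>T\big]\le\delta^2\,\mathbb P(\xi\in J).$$
Partition $\mathbb R$ into the cell $J\cup\{|x|>T\}$ and finitely many intervals of length at most $\delta$. The conditional variance of $\xi$ on every cell is at most $\varepsilon^2$.

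Let $\zeta$ be the conditional expectation of $\xi$ given its cell. It is bounded and centered, and its variance $\sigma^2$ lies in $[1-\varepsilon^2,1]$. Applying this to every entry, we obtain

$$
A_k=B_k+S_k.\tag{3.1}
$$

The entries of the $B_k$ are independent copies of $\zeta/\sqrt d$. Conditionally on all the cells, the $B_k$ are fixed, and the entries of the $S_k$ are independent and centered, with variances at most $\varepsilon^2/d$.

We shall need a slightly more general update than (2.2). Let $q\ge2$, and let $L_1,\dots,L_m$ be linear operators on $\mathfrak A(q,r)$ of norm at most $L$. Enumerate the triples $(i,j,k)$ by $t=1,\dots,md^2$. Let $a_t$ be independent centered variables with variances at most $\varepsilon^2/d$. Start from a fixed matrix $Y(0)$. At step $t$, with $Y=Y(t-1)$, put

$$
Y_{uv}(t)=Y_{uv}+a_t\,(L_kY_{ui})\,(1-a_tL_kY_{ji})^{-1}\,Y_{jv}.\tag{3.2}
$$

The step is *admissible* if $\|a_tL_kY_{ji}\|\le1/2$. The process stops at the first step that is not admissible.

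PROPOSITION 3.1. *If $|Y(0)|^2\le Kd$, then all steps are admissible with probability at least $1-C\varepsilon^2$, where $C$ depends only on $m,q,L,K$.*

*Proof.* Put $H(t)=\sum_{u,v}\max_{t'\le t}\|Y_{uv}(t')\|^2$. Call step $t$ *active* if all earlier steps are admissible and $H(t-1)\le9Kd$. This is determined by $a_1,\dots,a_{t-1}$. For an active step, with $Y=Y(t-1)$, let

$$
\alpha_t=\|Y_{ji}\|,\qquad\beta_t^2=\sum_u\|Y_{ui}\|^2\sum_v\|Y_{jv}\|^2,\qquad(D_t)_{uv}=(L_kY_{ui})Y_{jv}.
$$

Set these quantities to zero for the other steps. Let $t_*$ be the last active step. Bounding each $\|Y_{uv}\|$ by its maximum up to time $t_*-1$, we obtain

$$
\sum_t\alpha_t^2\le9mKd,\qquad\sum_t\beta_t^2\le m(9Kd)^2.\tag{3.3}
$$

By Chebyshev's inequality, the probability that some active step is not admissible is at most $4L^2(\varepsilon^2/d)\,\mathbb E\sum_t\alpha_t^2\le C\varepsilon^2$.

At an active admissible step we have $Y(t)-Y(t-1)=a_tD_t+E_t$, where $|D_t|\le L\beta_t$ and $|E_t|\le2L^2a_t^2\alpha_t\beta_t$. Put $E_t=0$ at the other steps. By (3.3) and the Cauchy–Schwarz inequality,
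$$\mathbb E\sum_t|E_t|\le C\varepsilon^2\sqrt d.$$

The space $\mathfrak A(q,r)$ is isometric to $\ell_q$. Hence $\mathbb E\|f+g\|^2\le\|f\|^2+(q-1)\mathbb E\|g\|^2$ for fixed $f$ and centered $g$ (see [20]). Apply this and Doob's inequality to each entry of the martingale $M(t)=\sum_{t'\le t}a_{t'}D_{t'}$. We get

$$
\mathbb E\sum_{u,v}\max_t\|M_{uv}(t)\|^2\le4(q-1)L^2\,\frac{\varepsilon^2}d\,\mathbb E\sum_t\beta_t^2\le C\varepsilon^2d .
$$

Thus, with probability at least $1-C\varepsilon^2$, all active steps are admissible, $\sum_t|E_t|\le\sqrt{Kd}$, and $\sum_{u,v}\max_t\|M_{uv}(t)\|^2\le Kd$. On this event $H(t_*)^{1/2}\le3\sqrt{Kd}$. A step following $t_*$ would therefore be active, so $t_*=md^2$. □

### 3.2. The upper bound.

We need an initial estimate whose constant does not depend on the truncation. It comes from a path count in the manner of Füredi and Komlós [9].

LEMMA 3.2. *Let $q$ be even and $N=\lceil\ln^2d\rceil$. If $d$ is large enough in terms of $q$ and $\zeta$, then for all $u,v$ and all words of length $2\le n\le2N$,*
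$$\mathbb E\,(B_w)_{uv}^q\le2(qn+q+1)^{6q}\,d^{-q/2}.$$

*Proof.* Let $|\zeta|\le b$ with $b\ge1$. Expand the moment as a sum over $q$-tuples of paths from $u$ to $v$. Together they have $P=q(n+1)$ positions, of which $q(n-1)$ are internal. An edge means an entry of a specified matrix. Only tuples in which every edge occurs at least twice contribute.

Each of the $V$ visited vertices other than $u,v$ then occupies at least two positions. So $g=q(n-1)-2V\ge0$. Call such a vertex *regular* if it occupies exactly two positions. All other vertices, including $u$ and $v$, are irregular. At most $3g$ internal positions, and so at most $3g+2q$ positions in all, hold irregular vertices.

A regular vertex has one incoming and one outgoing edge, each used exactly twice. Since $n\ge2$, at most $6g$ steps join two irregular positions. The expectation of a term is therefore at most $b^{6g}d^{-qn/2}$ in absolute value.

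We count the partitions of the positions into classes of equal vertices. Order the positions path after path. For each irregular position, record its location, the first position holding the same vertex, and the first position holding the vertex that follows it on its path, if any.

These data determine the partition. Indeed, it remains only to consider a step between two regular vertices. If its initial vertex is being visited for the second time, the step repeats the earlier one. Otherwise its terminal vertex is new, because both visits to that vertex use the same incoming edge.

So there are at most $(P+1)^{9g+6q}$ partitions. Each has at most $d^V$ labelings, and $V-qn/2=-(q+g)/2$. The moment is at most
$$d^{-q/2}(P+1)^{6q}\sum_{g\ge0}\big((P+1)^9b^6d^{-1/2}\big)^g,$$
and the last sum is at most $2$ for large $d$. □

PROPOSITION 3.3. *For every $r>1$, w.h.p. $\rho_\infty\le r$.*

*Proof.* Choose an even $q$ with $\theta=m^{1/q}/r<1$, and work in $\mathfrak A(q,r)$. Let $R$ be the resolvent of $\{B_1,\dots,B_m\}$ and let $R^{(n)}$ be its part of degree $n$. We have

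$$
\mathbb E|R^{(n)}|\le C(1+n)^8\theta^n\sqrt d,\qquad0\le n\le2N,
$$

for large $d$, with $C$ independent of $\varepsilon$. For $n\ge2$ this follows from Lemma 3.2 and the inequality $\mathbb E\|\cdot\|^2\le(\mathbb E\|\cdot\|^q)^{2/q}$. For $n=1$ use $\|R^{(1)}_{uv}\|^2\le C\sum_k(B_k)_{uv}^2$. The case $n=0$ is clear.

In particular, w.h.p. $\sum_{N\le n<2N}|R^{(n)}|\le1/2$. Since $R^{(n+N)}=R^{(n)}R^{(N)}$, this implies $\sum_{n\ge N}|R^{(n)}|\le1$. By Markov's inequality,
$$\mathbb P(|R|^2>Kd)\le CK^{-1/2}+o(1).$$

Now condition on the cells and insert the entries of the $S_k$. With $L_kf=fx_k$, the update (3.2) is (2.2). Proposition 3.1 and Lemma 2.2 give

$$
\limsup_{d\to\infty}\mathbb P(\hat\rho_q>r)\le CK^{-1/2}+C(K)\varepsilon^2 .
$$

Let $\varepsilon\to0$ and then $K\to\infty$, and recall that $\rho_\infty\le\hat\rho_q$. □

*Remark 1.* The argument so far also works for $m=1$. It then gives another proof of the upper bound of [4] for real entries.

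### 3.3. The lower bound.

We now apply Proposition 3.1 to a series that encodes left inverses of the products. Its initial value is supplied by free probability.

Let $\ell_1,\dots,\ell_m,\ell'_1,\dots,\ell'_m$ be the creation operators on the full Fock space over $\mathbb C^{2m}$. They are isometries with mutually orthogonal ranges. The operators $c_k=\ell_k+\ell_k'^*$ form a free circular family [17], and $\|c_k\|\le2$.

THEOREM 3.4 (see [5, 11, 23]). *Let the entries of $B_1,\dots,B_m$ be independent copies of $\zeta/\sqrt d$, where $\zeta$ is real, bounded, centered, and of variance $\sigma^2$. For every self-adjoint noncommutative polynomial $Q$ and every $\delta>0$, w.h.p. the spectrum of $Q(B,B^T)$ lies within distance $\delta$ of the spectrum of $Q(\sigma c,\sigma c^*)$.*

For real Gaussian entries this is due to Schultz [23]. It passes to bounded entries by the universality of the spectrum for linear pencils [5] and the linearization argument of [11].

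LEMMA 3.5. *For every $n\ge1$ one has $m^{-n}\sum_{|w|=n}c_w^*c_w\ge\kappa I$, where $\kappa=1/(2500m)$.*

*Proof.* Define $E_0=0$ and $I+E_{n+1}=\frac1m\sum_k\ell_k^*(I+E_n)c_k$. By induction, $E_n\ell_k=0$ and

$$
E_{n+1}=\frac1m\sum_k\ell_k^*(I+E_n)\ell_k'^*,\qquad E_{n+1}E_{n+1}^*=\frac1{m^2}\sum_k\ell_k^*(I+E_nE_n^*)\ell_k .
$$

As $m\ge2$, it follows that $\|E_n\|\le1$. Also $E_n=E_n\Pi$, where $\Pi=\sum_k\ell'_k\ell_k'^*$ is an orthogonal projection. The defining recursion and convexity give $\|(I+E_n)y\|^2\le m^{-n}\sum_{|w|=n}\|c_wy\|^2$.

Let $x$ be a unit vector and $E=E_{n-1}$. Choose $k$ such that $y=\ell_k'^*x$ has $\|y\|^2\le1/2$, and put
$$z=(I+E)c_kx=\ell_kx+y+Ey.$$
Then $m^{-n}\sum_{|w|=n}\|c_wx\|^2\ge\|z\|^2/m$. From $\Pi z=\Pi y+\Pi Ey$ we get

$$
\|(I-\Pi)Ey\|^2\le\|\Pi y\|^2-\|\Pi Ey\|^2\le2\|z\|.
$$

Applying $I-\Pi$ to the formula for $z$ now gives $1\le\|z\|+2^{-1/2}+\sqrt{2\|z\|}$. Hence $\|z\|\ge1/50$. □

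PROPOSITION 3.6. *For every $\theta\in(0,1)$, w.h.p. $\rho_2\ge\theta$.*

*Proof.* We work in $\mathfrak A(2,r)$ with $r=1/(\theta\sqrt m)$. Let $\partial_kf=\sum_wf_{wk}x_w$. This operator has norm at most $r$, and $\partial_k(fg)=f\,\partial_kg$ if $g$ has no constant term. For a matrix series $Y$ put $\mathcal D_AY=\sum_k(\partial_kY)A_k$. We look for a matrix $Y$ over $\mathfrak A(2,r)$, without constant term, such that

$$
\mathcal D_AY-Y=I.\tag{3.4}
$$

Such a matrix proves the claim. Indeed, (3.4) gives $\mathcal D_A^nY=I+Y$ for all $n\ge1$. Comparing constant terms, we find $I=\sum_{|w|=n}Y_wA_{\bar w}$, where $Y_w$ is the coefficient of $x_w$ and $\bar w$ is the reversed word. Thus $1\le|Y|\,r^n(\sum_{|w|=n}\|A_w\|^2)^{1/2}$, and so $\hat\rho_2\ge1/r$.

We first solve (3.4) for the matrices $B_k$. Fix $n$ with $(\kappa/2)^{1/(2n)}\ge\theta^{1/3}$, and take $\varepsilon$ so small that $\sigma\ge\theta^{1/3}$. By Theorem 3.4 and Lemma 3.5, w.h.p. $\|B_k\|\le3$ for all $k$ and

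$$
W=\sum_{|w|=n}B_w^TB_w\ge\lambda^2I,\qquad\lambda=(\theta^{2/3}\sqrt m)^n .
$$

Put $P=\sum_{|w|=n}W^{-1}B_{\bar w}^T\,x_w$, so that $\mathcal D_B^nP=I$. Then $(\mathcal D_B-1)\sum_{l<n}\mathcal D_B^lP=I-P$. Therefore

$$
Y(0)=\sum_{j\ge0}\ \sum_{l=0}^{n-1}P^j\,\mathcal D_B^lP
$$

solves (3.4) for the $B_k$.

We have $\sum_wP_wP_w^T=W^{-1}$. So right multiplication of a homogeneous series by $P$ multiplies the sum of the squared Frobenius norms of its coefficients by at most $\lambda^{-2}$. The coefficients of $\mathcal D_B^lP$ are bounded in operator norm in terms of $m$ and $\theta$. Hence that sum is at most $Cd\lambda^{-2j}$ for $P^j\mathcal D_B^lP$, which has degree $(j+1)n-l$. Since $\lambda^{-1}=(\theta^{1/3}r)^n$, we get $|Y(0)|^2\le Kd$, where $K$ depends only on $m$ and $\theta$.

Next, suppose that $Y$ solves (3.4) for some set of matrices, and add $a$ to the entry $(i,j)$ of the $k$th matrix. The left-hand side of (3.4) becomes $U=I+af e_j^T$, where $f$ is the column with entries $f_u=\partial_kY_{ui}$. If $\|af_j\|\le1/2$, then
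$$U^{-1}=I-af(1+af_j)^{-1}e_j^T.$$
The matrix $U^{-1}Y$ has no constant term and solves the new equation. This is the update (3.2) with $L_k=-\partial_k$.

By Proposition 3.1, equation (3.4) for the $A_k$ has a solution with probability at least $1-C\varepsilon^2-o(1)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. □

THEOREM 3.7. *Let $m\ge2$, and let the entries of $A_1,\dots,A_m$ be independent copies of $\xi/\sqrt d$, where $\xi$ is real, $\mathbb E\xi=0$, and $\mathbb E\xi^2=1$. Then $\sup_{1\le p\le\infty}|\rho_p-1|\to0$ in probability.*

*Proof.* The definition gives $\rho_2^2\le\rho_1\rho_\infty$, and $\rho_1\le\rho_p\le\rho_\infty$ for all $p$. Apply Propositions 3.3 and 3.6. □

## 4. Sparse nonnegative matrices.

To a set of nonnegative matrices we associate a directed graph on $\{1,\dots,d\}$. Each positive entry $(A_k)_{ij}$ gives an edge from $i$ to $j$, with letter $k$ and weight $(A_k)_{ij}$. For finite $p$ put

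$$
h_p=\rho\Big(\frac1m\sum_kA_k^{\circ p}\Big)^{1/p}.
$$

Let $h_\infty$ be the largest geometric mean of the weights along a cycle, or zero if there is no cycle. Entries of products are sums of weights of paths, and $(\sum t_i)^p\ge\sum t_i^p$ for $t_i\ge0$. Hence, for all $p\in[1,\infty]$,

$$
\rho_p\ge\max\{h_1,h_p\},\qquad h_p\ge m^{-1/p}h_\infty,\qquad\rho_1=h_1.\tag{4.1}
$$

In the rest of this section all entries are independent. Each is zero with probability $1-c/d$ and otherwise is distributed as a bounded variable $\xi>0$. We assume $mc>1$ and put

$$
\tau(s)=c\,\mathbb E\xi^s,\qquad\gamma_p=\inf_{0<s\le p}\big(m\tau(s)\big)^{1/s}.
$$

For $p=\infty$ the infimum is over all finite $s>0$.

### 4.1. The lower bound.

PROPOSITION 4.1. *For every $p\in[1,\infty]$ and $\varepsilon>0$, w.h.p. $m^{1/p}h_p\ge\gamma_p-\varepsilon$.*

*Proof.* Let $\Lambda(s)=\ln(m\tau(s))$ and $\eta(s)=\Lambda(s)-s\Lambda'(s)$. The function $\Lambda$ is convex. So $\eta$ is continuous and nonincreasing, and it tends to $\ln(mc)>0$ as $s\to0$.

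Fix $s>0$ with $\eta(s)>0$ and put $u=\Lambda'(s)$. For independent copies $\xi_i$ of $\xi$, let
$$\pi=\mathbb P(\xi_1\cdots\xi_k\ge e^{ku}),\qquad G=(mc)^k\pi.$$
By Cramér's theorem, $k^{-1}\ln G\to\eta(s)$ as $k\to\infty$. Fix a large $k$, so that $G>1$.

Let $n$ be a multiple of $k$ with $n\sim\ln^2d$. Let $X$ count the sequences of $n$ edges that form a cycle through $n$ distinct vertices, such that each of the $n/k$ consecutive blocks of $k$ edges has weight at least $e^{ku}$. Then $\mathbb EX\sim G^{n/k}$.

Condition on one such cycle and on its weights. The expected number of counted cycles having no edge in common with it is at most $\mathbb EX$. At most $n$ have all their edges in common with it.

Any other counted cycle shares $l<n$ edges with it, forming $j\ge1$ maximal runs. The lengths of the runs and their positions in the two cycles can be chosen in at most $n^{3j}$ ways. They fix $l+j$ vertices and meet at most $l/k+2j$ blocks. For each such choice, the expected number of cycles is at most
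$$d^{\,n-l-j}(mc/d)^{n-l}\pi^{(n-l)/k-2j}\le(d\pi^2)^{-j}G^{n/k}.$$
Summing over the choices and over $j$ gives $o(\mathbb EX)$. Thus $\operatorname{Var}X=o((\mathbb EX)^2)$, and w.h.p. $X\ge G^{n/k}/2$.

On this event $h_\infty\ge e^u$. For finite $p$ we have
$$d\,(mh_p^p)^n\ge\operatorname{tr}\Big(\sum_iA_i^{\circ p}\Big)^n\ge Xe^{pun}.$$
Since $d^{1/n}\to1$ and $k$ is arbitrarily large, for every $\delta>0$ we obtain w.h.p.
$$\ln(m^{1/p}h_p)\ge\Lambda'(s)+\eta(s)/p-\delta.$$

If $p<\infty$ and $\eta(p)>0$, take $s=p$. Then $\Lambda'(s)+\eta(s)/p=\Lambda(p)/p$. If $\eta$ has a first zero $s_0\le p$, let $s\uparrow s_0$ to get $\Lambda(s_0)/s_0$. In the remaining case $p=\infty$ and $\eta>0$ everywhere, and we let $s\to\infty$ to get $\lim\Lambda(s)/s$. Each of these values is at least $\ln\gamma_p$. □

### 4.2. Short products.

The two terms in (1.2) come from the two terms in the following inequalities.

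LEMMA 4.2. *Let $1\le s\le p<\infty$. There is a constant $C=C(p)$ with the following properties.*

(a) *For every $x\ge0$ in $\ell_p$ there is a positive functional $\phi$ of norm at most one such that, for all $y\ge0$,*
$$\|x+y\|^s\le\|x\|^s+C\|x\|^{s-1}\phi(y)+C\|y\|^s.$$

(b) *For finitely many independent random vectors $Y_i\ge0$ in $\ell_p$,*
$$\mathbb E\Big\|\sum Y_i\Big\|^s\le C\Big\|\sum\mathbb EY_i\Big\|^s+C\sum\mathbb E\|Y_i\|^s.$$

*Proof.* Part (a) is clear if $\|y\|\ge\|x\|$. Otherwise normalize $\|x\|=1$ and let $\phi(y)=\sum_ix_i^{p-1}y_i$. Then $\|x+y\|^s\le\|x+y\|^p\le1+C\phi(y)+C\|y\|^p$, and $\|y\|^p\le\|y\|^s$.

For (b) we use Rosenthal's inequality [21]. For independent scalars $Z_i\ge0$ and $q\ge1$ it states that $\mathbb E(\sum Z_i)^q\le C(\sum\mathbb EZ_i)^q+C\sum\mathbb EZ_i^q$. Normalize so that $\|\sum\mathbb EY_i\|^s+\sum\mathbb E\|Y_i\|^s=1$. Apply the inequality with $q=p$ to each coordinate of the vectors $Y_i\mathbf 1_{\|Y_i\|\le1}$, and sum over the coordinates. Apply it with $q=s$ to the scalars $\|Y_i\|\mathbf 1_{\|Y_i\|>1}$. Both resulting bounds are at most a constant. □

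We add an index $*$ that stands for summation. Thus $R_{u*}=\sum_vR_{uv}$, $R_{*v}=\sum_uR_{uv}$, and $R_{**}=\sum_{u,v}R_{uv}$. Formula (2.2) remains true when $u$ or $v$ is $*$. Let $\mathcal I$ be the set of pairs from $\{1,\dots,d,*\}$ other than $(*,*)$. For a matrix $Y$ of series put

$$
\Psi_r(Y)=\frac1d\sum_{(u,v)\in\mathcal I}\|Y_{uv}\|^s_{\mathfrak A(p,r)}.
$$

We write $R^{<N}$ and $R^{\ge N}$ for the parts of $R$ of degree less than $N$ and at least $N$.

LEMMA 4.3. *Suppose that*

$$
1\le s\le p<\infty,\qquad r>m^{1/p}\tau(1),\qquad r^s>m\tau(s).\tag{4.2}
$$

*Then there is $K_0$ such that $\limsup_{d\to\infty}\mathbb E\Psi_r(R^{<N})\le K_0$ for every fixed $N$.*

*Proof.* By symmetry and transposition, it suffices to bound $\mathbb E\sum_{v=1}^d\|R^{<N}_{1v}\|^s$ and $\mathbb E\|R^{<N}_{1*}\|^s$.

The out-neighborhood of depth $N$ of vertex $1$ converges in total variation to the first $N$ generations of a Galton–Watson tree. In this tree each vertex has, for each letter, a Poisson number of children with mean $c$, and the edge weights are independent copies of $\xi$. Both random variables above are bounded by a polynomial in the number of edges of the neighborhood. All moments of that number are bounded in $d$, by comparison with a binomial branching process. So we may compute on the tree.

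Put $\theta_1=m^{1/p}\tau(1)/r<1$ and $\theta_2=m\tau(s)/r^s<1$. On the tree, the first expectation is at most $\sum_n\omega_n^s\theta_2^n$.

For the second, let $X_n$ be the vector whose coordinate $w$, for $|w|=n$, is $r^{-n}$ times the total weight of the paths from the root with word $w$. Put $u_n=\mathbb E\|X_n\|_{\ell_p}^s$, and note that $\|\mathbb EX_n\|_{\ell_p}=\theta_1^n$. Given the first $l$ generations, $X_{n+l}$ is a sum of independent vectors, one for each vertex of generation $l$. Lemma 4.2(b) gives

$$
u_{n+l}\le Cu_l\theta_1^{ns}+C\theta_2^{\,l}u_n .
$$

Fix $l$ with $C\theta_2^l<1$. Then $u_n$ decays exponentially, and the second expectation is at most $(\sum_n\omega_nu_n^{1/s})^s<\infty$. □

### 4.3. Long products.

The $p$-radius depends on products much longer than $\ln d$, for which the tree approximation fails. The next result shows that these products create no growth beyond that of single cycles.

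PROPOSITION 4.4. *If (4.2) holds and $0<z<r$, then $\mathbb P(\hat\rho_p>r,\ h_\infty\le z)\to0$.*

*Proof.* Choose $r_0\in(z,r)$ that still satisfies (4.2), and let $K_0$ be given by Lemma 4.3 for $r_0$. Put $\lambda=\ln(r/r_0)$ and $r(t)=r_0e^{\lambda t}$ for $0\le t\le1$. At time $t$, norms are taken in $\mathfrak A(p,r(t))$. Letting the radius vary is the device familiar from Cauchy–Kovalevskaya arguments.

We shall choose large numbers $K$, $K'$, $N$, in this order. The constants $C,C_1,C_2$ do not depend on them or on $d$.

Give each triple $(i,j,k)$ an independent arrival time, uniform on $[0,d/c]$. At that time the corresponding edge appears, with a weight distributed as $\xi$. The graph at time $1$ has the required law. For large $d$, each absent edge arrives at rate at most $2c/d$ during $[0,1]$. Let $R(t)$ be the resolvent at time $t$, and put

$$
\Phi(t)=\Psi_{r_0}(R^{<N}(t)),\qquad\Theta(t)=\Psi_{r(t)}(R^{\ge N}(t)).
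$$

Then $\Phi$ is nondecreasing and $\Theta(0)=0$.

*Step 1: good arrivals.* Suppose that the edge $(i,j,k)$ arrives with weight $a$. Using the resolvent just before the arrival, put $F_1=aR^{<N}_{ji}x_k$ and $F_2=aR^{\ge N}_{ji}x_k$. Let $C_1=\sum_n\omega_n(z/r_0)^n$. Call the arrival *good* if

(i) $F_1=bx_w$ for some nonempty word $w$ and some $0\le b\le z^{|w|}$, and

(ii) $\|F_2\|\le1/(2C_1)$.

For a good arrival, $\|(1-F_1)^{-1}\|\le C_1$. Hence $G=(1-F_1-F_2)^{-1}$ satisfies $G\ge0$ and $\|G\|\le2C_1$.

The expected number of connected subgraphs of the final graph with at most $2N$ edges and more edges than vertices is $O_N(1/d)$. Suppose that there is none. Then there is at most one walk of length less than $N$ from $j$ to $i$ before the arrival, and it forms a simple cycle with the new edge. If also $h_\infty\le z$, then (i) holds at every arrival.

We stop the process when $\Phi>K$, when $\Theta>K'$, or when an arrival is not good. In the last case the edge is not inserted. Let $t_*$ be the stopping time, with $t_*=1$ if none of these events occurs.

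*Step 2: the drift of $\Theta$.* Write $\Psi=\Psi_{r(t)}(R)$, so that $\Psi\le2^s(\Phi+\Theta)$. By (2.2), a good arrival of $e=(i,j,k)$ adds the series $y_e=R_{ui}(ax_kG)R_{jv}\ge0$ to $R_{uv}$. Put $y_e=0$ if $e$ is already present or its arrival would not be good. Let $\mathbb E_a$ denote averaging over the new weight. The weights are bounded, so Lemma 2.1 gives

$$
\Big\|\sum_e\mathbb E_ay_e\Big\|\le C\|R_{u*}\|\|R_{*v}\|,\qquad
\sum_e\mathbb E_a\|y_e\|^s\le C\sum_{i=1}^d\|R_{ui}\|^s\sum_{j=1}^d\|R_{jv}\|^s .
$$

Apply Lemma 4.2(a) with $x=R_{uv}^{\ge N}$. Use the linearity of $\phi$ and the inequality $\alpha^{s-1}\beta\le\alpha^s+\beta^s$. The expected rate at which good arrivals increase $\Theta$ is then at most

$$
C\Theta+\frac Cd\sum_{(u,v)\in\mathcal I}\Big(\frac{\|R_{u*}\|\|R_{*v}\|}d\Big)^s+\frac C{d^2}\sum_{(u,v)\in\mathcal I}\ \sum_{i=1}^d\|R_{ui}\|^s\sum_{j=1}^d\|R_{jv}\|^s .
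$$

The last term is at most $C\Psi^2$. In the middle term, the pairs without $*$ contribute at most $Cd^{1-s}\Psi^2$. The pairs containing $*$ contribute at most $C\Psi^2$, since $\|R_{**}\|\le d\,\Psi^{1/s}$. Before time $t_*$ the rate is therefore at most $C_2(K^2+K'\Theta)$.

Between arrivals, the growth of $r(t)$ makes $\Theta$ decrease at rate at least $\lambda N\Theta$. Take $N$ with $\lambda N\ge2C_2K'$. Then

$$
\Theta(t\wedge t_*)+\frac{\lambda N}2\int_0^{t\wedge t_*}\Theta(t')\,dt'-C_2K^2t
$$

is a supermartingale starting at zero. Consequently,

$$
\mathbb P(\Theta(t_*)>K')\le\frac{C_2K^2}{K'},\qquad\mathbb E\int_0^{t_*}\Theta(t)\,dt\le\frac{2C_2K^2}{\lambda N}.\tag{4.3}
$$

*Step 3: the probability of stopping.* By Markov's inequality, arrivals violating (ii) occur at rate at most $(C/d)\sum_{i,j}\|R_{ji}^{\ge N}\|^s\le C\Theta$. By (4.3), the probability that one of them stops the process is at most $CK^2/N$. Lemma 4.3 gives $\mathbb P(\Phi(1)>K)\le K_0/K+o(1)$.

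If none of the three stopping events occurs, all entries of $R(1)$ lie in $\mathfrak A(p,r)$, and so $\hat\rho_p\le r$. Therefore

$$
\limsup_{d\to\infty}\mathbb P(\hat\rho_p>r,\ h_\infty\le z)\le\frac{K_0}K+\frac{C_2K^2}{K'}+\frac{CK^2}N .
$$

Let $N\to\infty$, then $K'\to\infty$, and then $K\to\infty$. □

### 4.4. The limit theorem.

THEOREM 4.5. *Let $m\ge2$ and $mc>1$. Let the entries of $A_1,\dots,A_m$ be independent, equal to zero with probability $1-c/d$, and otherwise distributed as a bounded variable $\xi>0$. Then for every $p\in[1,\infty]$,*

$$
\rho_p=\max\{h_1,h_p\}+o(1)=\max\Big\{\frac{\gamma_1}m,\ \frac{\gamma_p}{m^{1/p}},\ \frac{h_\infty}{m^{1/p}}\Big\}+o(1),\tag{4.4}
$$

*where both error terms tend to zero in probability.*

*Proof.* By (4.1) and Proposition 4.1, each of the first two expressions in (4.4) is at least the next one, up to $o(1)$. It remains to prove

$$
\hat\rho_p\le\max\{r_*,h_\infty\}+o(1),\qquad r_*=\max\{m^{1/p-1}\gamma_1,\gamma_p\}.\tag{4.5}
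$$

Let $p<\infty$ and $r>r_*$. We claim that the conclusion of Proposition 4.4 holds for this $r$. Put $f(s)=(m\tau(s))^{1/s}$. There is $s\le p$ with $f(s)<r$.

Suppose first that such an $s$ can be taken at most $1$. Then
$$\hat\rho_p\le\hat\rho_1\le\hat\rho_1(A_1^{\circ s},\dots,A_m^{\circ s})^{1/s}.$$
The claim follows from Proposition 4.4 applied to the matrices $A_k^{\circ s}$, with both exponents equal to $1$ and with $r^s,z^s$ in place of $r,z$.

Otherwise $s>1$ and $f(t)\ge r>f(s)$ for all $t\le1$. The sublevel sets of $f$ are intervals, because $\ln\tau$ is convex. Hence $f(1)\le f(t)$ for $t\le1$, that is, $\gamma_1=m\tau(1)$. Then $r>r_*$ implies (4.2), and the claim follows again.

Apply the claim to $r=r_*+j\varepsilon$ and $z=r-\varepsilon$ for $j=1,2,\dots$. Since $h_\infty$ is bounded, finitely many values of $j$ suffice. We find that w.h.p. $\hat\rho_p\le\max\{r_*,h_\infty\}+2\varepsilon$. This proves (4.5) for finite $p$.

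The case $p=\infty$ follows from $\rho_\infty\le\hat\rho_p$, because $\gamma_p\to\gamma_\infty$ as $p\to\infty$. □

*Remark 2.* The only random term in the last expression of (4.4) is $h_\infty$. By Proposition 4.1 it is at least $\gamma_\infty-o(1)$. For $x>\gamma_\infty$,

$$
\mathbb P(h_\infty\le x)\to\exp\Big(-\sum_{l\ge1}\frac{(mc)^l}l\,\mathbb P(\xi_1\cdots\xi_l>x^l)\Big).
$$

Indeed, choose $s$ with $m\tau(s)<x^s$. The expected number of cycles of length $l$ with geometric mean above $x$ is at most $(m\tau(s)/x^s)^l$. So only bounded lengths matter, and for those the usual Poisson limit for cycle counts applies.

## 5. Applications and examples.

### 5.1. Switched systems.

Consider the system $y_{t+1}=\alpha A_{k(t)}y_t$, where $\alpha>0$ and the $A_k$ are as in Theorem 3.7. If $\alpha<1$, then w.h.p. it is exponentially stable, uniformly over all switching sequences. This includes sequences chosen with full knowledge of the matrices. If $\alpha>1$, then w.h.p. the first moment already grows exponentially, for some initial state, under independent uniform switching. So the stability threshold is the same as for a single matrix.

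For even $p$ one has $\rho_p^p=\rho(\frac1m\sum_kA_k^{\otimes p})$; see [14, Theorem 2.4]. Hence the spectral radius of this Kronecker sum tends to one in probability, even when $\mathbb E\xi^p=\infty$.

### 5.2. Binary matrices.

Take $\xi=1$ in Theorem 4.5. Then $\gamma_p=(mc)^{1/p}$ and $h_\infty\le1$, so
$$\rho_p\to\max\{c,c^{1/p}\}.$$
For $c\ge1$ the limit does not depend on $p$. For $1/m<c<1$ it increases from $c$ to $1$.

### 5.3. A phase transition in $p$.

Take $m=2$ and $c=7/2$. Let $\xi=1$ with probability $1/7$ and $\xi=1/10$ otherwise. Then $\tau(s)=\frac12+3\cdot10^{-s}$, and the function $(2\tau(s))^{1/s}$ decreases to $1$. Hence

$$
\rho_p\to\max\Big\{\frac45,\ \Big(\frac12+3\cdot10^{-p}\Big)^{1/p}\Big\}.
$$

The limit is constant up to a critical value of $p$ between $3$ and $3.1$, and then increases to $1$. Below the critical value the growth is that of the average matrix. Above it, the growth comes from individual heavy paths.

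### 5.4. Uniform weights.

The sparse pairs tested in [14] have entries between $0$ and $10$, and $0.7$ nonzero entries per row on average. Keep these parameters, take uniform weights, and let $d$ grow. Then $m\tau(s)=1.4\cdot10^s/(s+1)$.

Thus $\gamma_p=10\,(1.4/(p+1))^{1/p}$ up to $p\approx1.58$, and $\gamma_p=\gamma_\infty\approx6.79$ beyond that point. For $p=3.5$, the exponent used in [14], Theorem 4.5 gives $\rho_p=2^{-1/p}h_\infty+o(1)$. The number $h_\infty$ is computed in polynomial time by Karp's algorithm [15].

## 6. Conclusion.

We have found the $p$-radius of large random sets of matrices, for all $p\in[1,\infty]$, in two models. For centered i.i.d. entries it depends asymptotically only on the variance. For sparse nonnegative matrices with bounded weights it reduces to Perron eigenvalues and cycle means.

The results are asymptotic. They give no rate of convergence and no certificate for an individual instance. We also leave open the case of sparse matrices with entries of both signs, where cancellations invalidate the lower bounds (4.1), and the case of infinite variance.
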